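\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\WW}{{\cal W}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\La}{\Lambda}
\newcommand{\fr}[1]{(\ref{#1})}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Functional deconvolution across gaps in the design: the exact minimax risk for supersmooth kernels under long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bivariate functional deconvolution with Gaussian long-memory errors when the design is dense outside finitely many time intervals and has no points inside them. The kernel is smooth across profiles, and its Fourier coefficients decay like $e^{-w(|m|)}$ up to polynomial factors, with $w$ nondecreasing. For fixed gaps, the response can be estimated consistently over anisotropic Sobolev balls, gaps included, if and only if $\sum w(m)/m^2=\infty$. Our main result is the minimax $L^2$-risk, with its exact asymptotic constant, when $w$ is concave with at least power growth, linear, or regularly superlinear. It equals $A^2\La^{-2s_1}(1+o(1))$, where $A$ is the radius of the ball, $s_1$ is the smoothness in time, and $\La$ is a resolution limit which is assumed to diverge. For sublinear $w$, $\La$ solves an Abel-type equation involving the longest gap. For linear $w$ it is given by a harmonic measure, and for superlinear $w$ it does not depend on the gaps. A ridge estimator attains the constant without knowledge of the ball. When $w(m)\sim\kappa m/\ln m$, the exponent of the convergence rate itself decays exponentially in the length of the gap.

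\medskip
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08, 30D60}
\end{abstract}

\section{Introduction.}

Let $\TT=\RR/2\pi\ZZ$. We wish to recover a real function $f$ on $\TT\times[0,1]$, periodic in both arguments, from the data
\be\label{model}
Y(t_i,x_l)=\frac1{2\pi}\int_{\TT}f(s,x_l)g(t_i-s,x_l)\,ds+\sigma\varepsilon_{il},\qquad i=1,\dots,N,\quad l=1,\dots,M.
\ee
The kernel $g$ is known, $\sigma>0$ is fixed, and the points $0\le t_1\le\dots\le t_N<2\pi$ and $x_l\in[0,1]$ are nonrandom and may be irregular. Our interest is in designs with {\it gaps}, that is, arcs of $\TT$ which contain no $t_i$. In a seismic record, a gap is a time window that is missing from every trace. The errors have long memory within each profile, in the following sense.

\medskip\noindent
{\bf Assumption A.1.} The vectors $(\varepsilon_{1l},\dots,\varepsilon_{Nl})$, $l=1,\dots,M$, are independent, with covariance matrices $\Sigma_l$. Each is a segment of a zero-mean stationary sequence whose spectral density $\varphi_l$ satisfies
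\be\label{spec}
c_1|\zeta|^{\alpha-1}\le\varphi_l(\zeta)\le c_2|\zeta|^{\alpha-1},\qquad 0<|\zeta|\le\pi,
\ee
for fixed $0<\alpha\le1$ and $0<c_1\le c_2<\infty$.

\medskip
This covers fractional Gaussian noise with Hurst index $1-\alpha/2$, invertible fractional ARIMA sequences, and white noise ($\alpha=1$). Gaussianity will be needed only for the lower bound. We put $n=MN^\alpha$, and limits are taken as $n\to\infty$.

Functional deconvolution was developed by Pensky and Sapatinas~(2009), and its anisotropic version by Benhaddou, Pensky and Picard~(2013). The cost of data loss has been studied for design densities with isolated zeros: by Ga\"iffas~(2005), Chesneau~(2007) and Antoniadis, Pensky and Sapatinas~(2014) in regression, and by Pensky~(2013) in mildly ill-posed inverse problems. Our starting point is Benhaddou~(2019), who considered \fr{model} with long memory, a regular smooth kernel, and design densities whose reciprocals are integrable. Antoniadis et al.~(2014) exclude gaps because in regression they make consistent estimation impossible. A convolution, however, carries some information out of a gap, and one would like to know how much of $f$ this information determines.

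For supersmooth kernels and complete data, exact constants are known; see Efromovich~(1997) and Butucea and Tsybakov~(2008). For incomplete data, the closest results we know are deterministic. Logarithmic stability estimates for heat and fractional heat equations, observed on a subset over a time interval, were obtained by Li, Yamamoto and Zou~(2009) and Yu and Li~(2026). Stable extrapolation of analytic functions is treated by Batenkov, Demanet and Mhaskar~(2019) and Trefethen~(2020), and quantitative forms of the Denjoy--Carleman theorem by Hirschman~(1950), Bang~(1953) and Nazarov, Sodin and Volberg~(2004). To our knowledge, the minimax risk of deconvolution across a gap has not been determined.

We determine it, constant included, over anisotropic Sobolev balls and for three types of supersmooth kernels that vary smoothly in $x$. Let the Fourier coefficients of $g$ decay like $e^{-w(|m|)}$. With complete data one resolves the frequencies up to $L$, where $w(L)=\frac12\ln n$. We show that, for a design which is dense outside finitely many gaps, $L$ is replaced by a sharp limit $\La\le L$, provided that this limit diverges. If $w$ is concave and sublinear, with at least power growth, and the longest gap has length $2a$, then
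$$
\frac2\pi\int_\La^L\frac{w'(v)\,dv}{\sqrt{v^2-\La^2}}=a .
$$
If $w$ is linear, $\La$ is given by the smallest normal derivative of a harmonic measure. If $w(u)/u$ increases to infinity, as for a Gaussian kernel, then $\La=L$, so that any fixed observation window is asymptotically as good as the whole circle. The first case is the main one, and requires most of the work. It also yields the exact risk, and a phase transition, for $w(u)=\kappa u^\gamma$, $\gamma<1$, and a design density with a zero of exponential order (at the transition itself we obtain the order only).

Section 2 defines the estimator and the resolution limit. Section 3 states the lower and upper bounds and their consequences. All proofs are in Section 4.

\section{Estimation Algorithm.}

Write $f(t,x)=\sum_mf_m(x)e^{\ii mt}$ and $\|f\|^2=\sum_m\int_0^1|f_m(x)|^2dx$. For a function $q$ of $t$ alone, $q_m$ are its Fourier coefficients and $\|q\|^2=\sum|q_m|^2$. The integral in \fr{model} is denoted by $g*f$; its coefficients are $g_m(x)f_m(x)$. The letters $c$ and $C$ stand for positive constants that do not depend on $n$.

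\medskip\noindent
{\bf Assumption A.2.} The kernel is real and periodic in $x$. There are $\nu\ge0$ and a continuous nondecreasing function $w$ on $[0,\infty)$, with $w(0)=0$, such that for all $m$ and $x$
\be\label{blur}
c(1+|m|)^{-\nu}\le|g_m(x)|\,e^{w(|m|)}\le C(1+|m|)^{\nu},\qquad
|g_m^{(j)}(x)|\le C|g_m(x)|,\quad 1\le j\le\lceil s_2\rceil .
\ee
Here $s_2>1/2$ is the smoothness of $f$ in $x$, see Assumption A.4.

\medskip
The second condition in \fr{blur} is void if $g$ does not depend on $x$, and in that case the phases of the $g_m$ are unrestricted. We distinguish three types of kernels.
\begin{itemize}
\item[] {\bf Type I.} $w$ is concave and continuously differentiable on $(0,\infty)$, $w'(u)\to0$ as $u\to\infty$, and $uw'(u)\ge\gamma_0w(u)>0$ for some $\gamma_0>0$ and all $u>0$.
\item[] {\bf Type II.} $w(u)=\kappa u$ with $\kappa>0$.
\item[] {\bf Type III.} $w(u)/u$ is positive, nondecreasing and unbounded.
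\end{itemize}
Thus $\kappa u^\gamma$ is of Type I, II or III according as $0<\gamma<1$, $\gamma=1$ or $\gamma>1$, and $\kappa u/\ln(e^2+u)$ is of Type I. With $\gamma_0=1$ for Types II and III, all three types satisfy
\be\label{grow}
w(\theta u)\ge\theta^{\gamma_0}w(u),\qquad\theta\ge1,\ u>0.
\ee

The observed part of the circle is a set $E$, obtained by removing from $\TT$ at most $r$ disjoint open arcs (the gaps), such that each component of $E$ has length at least $\ell_0$. The numbers $r$ and $\ell_0\in(0,\pi]$ are fixed. The set $E$ may vary with $n$, except for Type II, where we keep it fixed. Let $2a$ be the length of the longest gap, with $a=0$ if $E=\TT$.

Choose a mesh $\rho=\rho_n$ such that
\be\label{rho}
\ln(1/\rho)/\ln\ln n\to\infty,\qquad\ln(1/\rho)/\ln n\to0,
\ee
for instance $\rho=e^{-\sqrt{\ln n}}$. Let $N_*$ be the least number of points $t_i$ in an open arc of length $\rho$ contained in $E$. Let $M_*$ be the least number of points $x_l$ in an open subinterval of $[0,1]$ of length $\rho$.

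\medskip\noindent
{\bf Assumption A.3.} (i) All the $t_i$ lie in $E$. \ (ii) $M_*N_*^\alpha=n^{1-o(1)}$.

\medskip
For example, let $t_i$ and $x_l$ be quantiles of densities $h_1$ on $E$ and $h_2$ on $[0,1]$, each bounded below by a multiple of some power of the distance to a finite set. Then A.3 holds if $\min(M,N)\ge n^c$. So, in addition to the gaps, both densities may have zeros of any polynomial order.

The estimator is a ridge regression on binned data. Partition $E$ into arcs $I$, and $[0,1]$ into intervals $J$, all of length between $\rho$ and $2\rho$. Let $\bar Y_J$ be the vector whose $I$th entry is the mean of $Y(t_i,x_l)$ over $t_i\in I$, $x_l\in J$. Let $x_J$ be the midpoint of $J$. For real $u\in L^2(\TT)$, let $S_Ju$ be the vector whose $I$th entry is the mean of $(g(\cdot,x_J)*u)(t_i)$ over $t_i\in I$. Given a number $0<n_*\le M_*N_*^\alpha$, put $\delta^2=1/(\rho^2n_*)$ and
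\be\label{est}
\widehat f(\cdot,x)=\arg\min_u\left\{|\bar Y_J-S_Ju|^2+\delta^2\|u\|^2\right\}=(S_J^*S_J+\delta^2)^{-1}S_J^*\bar Y_J,\qquad x\in J,
\ee
where $|\cdot|$ is the Euclidean norm. The default choice is $n_*=M_*N_*^\alpha$.

We next define the resolution limit $\La(D)$ that corresponds to knowing $g*f$ on $E$ with accuracy $e^{-D}$. Let $L=L(D)$ solve $w(L)=D$. For Type I, put
\be\label{T}
T_L(B)=\frac2\pi\int_B^L\frac{w'(v)\,dv}{\sqrt{v^2-B^2}}=\frac2\pi\int_1^{L/B}\frac{w'(Bu)\,du}{\sqrt{u^2-1}},\qquad0<B\le L.
\ee
The second form shows that $T_L$ decreases strictly and continuously from $\infty$ to $0$. For Type II, let $H$ be the harmonic measure of $E$ in the periodic strip $|\im z|<\kappa$. That is, $H$ is $2\pi$-periodic, continuous in the closed strip, harmonic off $E$, equal to $1$ on $E$, and equal to $0$ for $\im z=\pm\kappa$. Put
\be\label{lam}
\lambda(E)=\min_t\Big(-\frac{\partial}{\partial y}H(t+\ii y)\Big|_{y=\kappa}\Big).
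\ee
Hopf's lemma and the bound $H\le1-|\im z|/\kappa$ give $0<\lambda(E)\le1/\kappa$. Now define
\be\label{Lam}
\La(D)=\left\{\begin{array}{ll}
\mbox{the root $\La\in(0,L]$ of } T_L(\La)=a,&\mbox{for Type I},\\
\lambda(E)\,D,&\mbox{for Type II},\\
L,&\mbox{for Type III},
\end{array}\right.
\qquad\La_n=\La\big(\tfrac12\ln n\big).
\ee
For $\theta\ge1$ we have $T_{\theta L}(\theta B)\le T_L(B)\le T_{\theta L}(B)$. Together with \fr{grow}, this shows that for each type
\be\label{stab}
\La(D)\le\La(\theta D)\le\theta^{1/\gamma_0}\La(D),\qquad\mbox{and}\qquad\La(D)\le L\le CD^{1/\gamma_0}\ \mbox{ if }D\ge1.
\ee

The first lemma contains all that we use about the covariance of the errors.

\begin{lemma}\label{lem:noise}
Under A.1, a sum of $k$ consecutive errors in one profile has variance at most $Ck^{2-\alpha}$. Moreover, for every $u\in\RR^N$,
\be\label{bv}
u^T\Sigma_l^{-1}u\le CN^\alpha\Big(|u_N|+\sum_{i<N}|u_{i+1}-u_i|\Big)^2 .
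\ee
\end{lemma}

The second lemma says that the frequencies below $\La$ can be seen from $E$. It concerns real functions $q$ on $\TT$ with
\be\label{env}
|q_m|\le C_0(1+|m|)^\nu e^{-w(|m|)},\qquad m\in\ZZ.
\ee

\begin{lemma}\label{lem:vis}
Let $w$ be of Type I, II or III, and fix $\theta>1$ and $C_0$. There are $c>0$ and $\La_0$ with the following property. If $\La=\La(D)\ge\La_0$, $q$ satisfies \fr{env}, and $\sup_E|q|\le C_0e^{-D}$, then
$$
|q_m|\le e^{-w(|m|)-cw(\La)}\qquad\mbox{for all }|m|\le\La/\theta.
$$
For Types I and III, $c$ and $\La_0$ depend on $E$ only through $r$ and $\ell_0$.
\end{lemma}

\section{Convergence rates and asymptotic optimality.}

Let $f_{mk}=\int_0^1f_m(x)e^{-2\pi\ii kx}dx$.

\medskip\noindent
{\bf Assumption A.4.} For fixed $s_1>0$, $s_2>1/2$ and $A>0$, $f$ lies in the anisotropic Sobolev ball
\be\label{ball}
\WW(A)=\Big\{f:\ \|f\|_\WW^2=\sum_{m,k}\big(1+|m|^{2s_1}+|k|^{2s_2}\big)|f_{mk}|^2\le A^2\Big\}.
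\ee

The minimax risk is $R_{MN}=\inf_{\tilde f}\sup_{f\in\WW(A)}\EE\|\tilde f-f\|^2$, the infimum being over all estimators. The loss is integrated over the whole domain, including the gaps.

\begin{theorem}\label{th:lower}
Let A.1 hold with Gaussian errors, let A.2 hold with $w$ of Type I, II or III, and let A.3(i) hold. If $\La_n\to\infty$, then
$$
R_{MN}\ge(1+o(1))\,A^2\La_n^{-2s_1}.
$$
\end{theorem}

The theorem rests on the following converse to Lemma \ref{lem:vis}: frequencies just above $\La$ are enough to hide a signal from $E$.

\begin{lemma}\label{lem:inv}
Let $w$ be of Type I, II or III, fix $\theta>1$, and let $\La=\La(D)\to\infty$. There is $c>0$ such that, for large $\La$, some real smooth function $q$ on $\TT$ satisfies
\begin{itemize}
\item[(a)] $|q_m|e^{w(|m|)}\ge1$ for some $|m|\le\theta^4\La$;
\item[(b)] $\sum_{|m|>\theta^4\La}|m|^K|q_m|e^{w(|m|)}\to0$ for every fixed $K$;
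\item[(c)] $\sup_E(|q|+|q'|)\le e^{-(1+c)D}$.
\end{itemize}
\end{lemma}

The upper bound does not require A.3. Observations outside $E$, if there are any, are discarded.

\begin{theorem}\label{th:upper}
Let A.1 hold, and let A.2 hold with $w$ of Type I, II or III. Let $\widehat f$ be given by \fr{est}, where $n^c\le n_*\le M_*N_*^\alpha$ for some $c>0$. If $\La_*=\La(\frac12\ln n_*)\to\infty$, then for all fixed $\theta>1$ and $K>0$, uniformly in $f\in\WW(A)$,
\be\label{oracle}
\big(\EE\|\widehat f-f\|^2\big)^{1/2}\le\Big(\sum_{|m|>\La_*/\theta}\int_0^1|f_m(x)|^2dx\Big)^{1/2}+o(\La_*^{-K}).
\ee
In particular, $\sup_{f\in\WW(A)}\EE\|\widehat f-f\|^2\le(1+o(1))A^2\La_*^{-2s_1}$.
\end{theorem}

Under A.3(ii) and with the default $n_*$, \fr{stab} gives $\La_*/\La_n\to1$. Theorems \ref{th:lower} and \ref{th:upper} therefore combine into our main result.

\begin{theorem}\label{th:exact}
Let A.1--A.3 hold, with Gaussian errors and $w$ of Type I, II or III. If $\La_n\to\infty$, then
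\be\label{exact}
R_{MN}=(1+o(1))\,A^2\La_n^{-2s_1},
\ee
with $\La_n$ given by \fr{Lam}. This value is attained by the estimator \fr{est}, which does not depend on $s_1$, $s_2$, $A$ or $\sigma$.
\end{theorem}

The condition $\La_n\to\infty$ always holds for Types II and III. For Type I and fixed $a>0$, it holds exactly when $\int^\infty w(u)u^{-2}du=\infty$, since $\gamma_0w(u)\le uw'(u)\le w(u)$. The next theorem shows that this condition decides consistency for every $w$. It follows from classical uniqueness theory, and it includes the regular smooth case $w=0$.

\begin{theorem}\label{th:cons}
Let A.1--A.3 hold with any $w$ allowed by A.2, let $\sum_m\sup_x|g_m(x)|^2<\infty$, and let $E\ne\TT$ be fixed. If $\sum_{m\ge1}w(m)/m^2=\infty$, then $R_{MN}\to0$. Otherwise $R_{MN}$ is bounded away from zero.
\end{theorem}

\begin{corollary}\label{cor:gap}
Let A.1--A.3 hold, with Gaussian errors and a fixed set $E\ne\TT$.
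\begin{itemize}
\item[(i)] If $w(u)=\kappa u^\gamma$ with $\gamma>1$, then $R_{MN}\sim A^2(\ln n/(2\kappa))^{-2s_1/\gamma}$.
\item[(ii)] If $w(u)=\kappa u$, then $R_{MN}\sim A^2(\frac12\lambda(E)\ln n)^{-2s_1}$, and $\kappa\lambda(E)\le1/\cosh(\pi a/(2\kappa))$.
\item[(iii)] If $w(u)=\kappa u/\ln(e^2+u)$, then $R_{MN}\asymp(\ln n\,\ln\ln n)^{-2s_1\exp\{-\pi a/(2\kappa)\}}$.
\item[(iv)] If $w(u)=\kappa u^\gamma$ with $0<\gamma<1$, then $R_{MN}\asymp1$.
\end{itemize}
\end{corollary}

In case (iv), consistency returns if the gap shrinks. This happens at a zero of exponential order, which is the severe data loss of Antoniadis et al.~(2014).

\begin{corollary}\label{cor:exp}
Let A.1 and A.2 hold, with Gaussian errors and $w(u)=\kappa u^\gamma$, $0<\gamma<1$. Let $h_1$ be a density on $\TT$ with $h_1(t)\asymp|t|^\beta\exp(-|t|^{-b})$ for $|t|\le\pi$, where $b>0$ and $\beta\in\RR$. Suppose that $\int_0^{t_i}h_1=(i-\frac12)/N$, $x_l=l/M$ and $\ln M\asymp\ln N$. Put $c_\gamma=\frac{\kappa\gamma}\pi{\rm B}(\frac{1-\gamma}2,\frac12)$, where ${\rm B}$ is the beta function. Then
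$$
R_{MN}\sim\left\{\begin{array}{ll}
A^2\big(\ln n/(2\kappa)\big)^{-2s_1/\gamma},&\mbox{if }\ b<\gamma/(1-\gamma),\\[1mm]
A^2\big(c_\gamma(\ln N)^{1/b}\big)^{-2s_1/(1-\gamma)},&\mbox{if }\ b>\gamma/(1-\gamma).
\end{array}\right.
$$
If $b=\gamma/(1-\gamma)$, then $R_{MN}\asymp(\ln n)^{-2s_1/\gamma}$.
\end{corollary}

\begin{remark}
With complete data, a smoother kernel gives a larger risk. Under data loss the order can be reversed. In Corollary \ref{cor:gap} the best rate among the weights $\kappa u^\gamma$ occurs at $\gamma=1$. In Corollary \ref{cor:exp} it occurs at $\gamma=b/(1+b)$, and it is faster than the rate $(\ln N)^{-2s_1/b}$ that Antoniadis et al.~(2014) obtain for $p=2$ when there is no blur at all.
\end{remark}

\begin{remark}
Long memory enters \fr{exact} only through $\ln n=\ln M+\alpha\ln N$. If $\alpha$ is unknown, any $n_*$ allowed in Theorem \ref{th:upper} still gives the optimal order, by \fr{stab}. Benhaddou~(2019) assumes that all eigenvalues of $\Sigma_l$ are of order $N^{1-\alpha}$. For $\alpha<1$ this fails for a stationary sequence, whose covariance matrix has trace $O(N)$. Inequality \fr{bv} takes the place of that assumption.
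\end{remark}

\begin{remark}\label{rem:mix}
Replacing the weight in \fr{ball} by $(1+|m|^{2s_1})(1+|k|^{2s_2})$ gives a subset of $\WW(A)$. Up to equivalence of norms, it is the Besov ball of Benhaddou~(2019) with $p=q=2$. Over this ball \fr{exact} holds up to a constant factor, and it holds exactly if $g$ does not depend on $x$. We do not treat Besov balls with $p\ne2$, infinitely many gaps, or kernels whose weight $w$ changes with $x$.
\end{remark}

\begin{remark}
The equation $T_L(\La)=a$ is an analogue, for the exterior of an interval, of the Mhaskar--Rakhmanov--Saff equation (see Saff and Totik~(1997)). The tools for Type I, harmonic majorization and the discretization of a logarithmic potential, come from the theory of Levinson, Beurling and Malliavin (see Koosis~(1988, 1992)). The difficulty is the accuracy required. Changing $a$ by a multiple of $w(\La)/\La$, a quantity which tends to zero, can change $\La$ by a constant factor. Hence the two bounds must agree in the length of the gap to within $o(w(\La)/\La)$.
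\end{remark}

\section{Proofs.}

We use two classical inequalities for a trigonometric polynomial $p$ of degree at most $d$, $d\ge1$, and a closed arc $\Gamma$ of length $\ell_0$. They are Videnskii's inequality and the Remez inequality (see Borwein and Erd\'elyi~(1995), Section 5.1):
\be\label{poly}
\max_\Gamma|p'|\le Cd^2\max_\Gamma|p|,\qquad\max_\TT|p|\le e^{Cd}\max_\Gamma|p|,\qquad C=C(\ell_0).
\ee
If $q$ satisfies \fr{env}, we write $q^*$ for its partial Fourier sum over $|m|\le2L$. By \fr{grow}, $w(|m|)-D\ge(1-2^{-\gamma_0})w(|m|)$ for $|m|>2L$. Hence
\be\label{trunc}
\max_\TT|q-q^*|\le Ce^{-D}.
\ee

\medskip\noindent
{\bf Proof of Theorem \ref{th:lower}.} Take $q$ from Lemma \ref{lem:inv} with $D=\frac12\ln n$ and $\La=\La_n$. Define a real function $f^0$ by $f^0_m(x)=q_m/g_m(x)$, so that $g*f^0=q$. By \fr{blur}, (a) and (b),
$$
\|f^0\|\ge c\La^{-\nu},\qquad\sum_{|m|>\theta^4\La}|m|^{2s_1}\int_0^1|f^0_m|^2=o(\La^{-2\nu}).
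$$
Also by \fr{blur}, the first $\lceil s_2\rceil$ derivatives of $1/g_m$ are bounded by $C/|g_m|$. Hence
\be\label{xs}
\sum_k|k|^{2s_2}|f^0_{mk}|^2\le C\int_0^1|f^0_m|^2 .
\ee
It follows that $\|f^0\|_\WW^2\le\{(\theta^4\La)^{2s_1}+C\}\|f^0\|^2$. The functions $\pm f$, where $f=Af^0/\|f^0\|_\WW$, lie in $\WW(A)$, and
$$
\|f\|^2\ge(1+o(1))A^2(\theta^4\La)^{-2s_1}.
$$

The function $g*f$ is $q$ times a factor of size at most $C\La^\nu$. Let $u_i$ be its value at $t_i$. The $t_i$ are ordered and lie in $E$, which has at most $r$ gaps. So (c) gives
$$
|u_N|+\sum_{i<N}|u_{i+1}-u_i|\le C\La^\nu n^{-(1+c)/2}.
$$
By \fr{bv} and \fr{stab}, the Kullback divergence between the laws $P_f$ and $P_{-f}$ of the data is
$$
\frac2{\sigma^2}\sum_{l=1}^Mu^T\Sigma_l^{-1}u\le CMN^\alpha\La^{2\nu}n^{-1-c}\to0 .
$$
Every estimator satisfies $\frac12(\|\tilde f-f\|^2+\|\tilde f+f\|^2)\ge\|f\|^2$. Thus $R_{MN}\ge\|f\|^2\int\min(dP_f,dP_{-f})$, and the integral tends to $1$ by Pinsker's inequality. Letting $\theta\downarrow1$ proves the theorem.

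For the ball of Remark \ref{rem:mix}, \fr{xs} bounds the squared norm of $f^0$ by $(1+C)\sum_m(1+|m|^{2s_1})\int|f_m^0|^2$, where $C=0$ if $g$ does not depend on $x$. The rest of the argument is unchanged. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:inv}.} For Types I and III, put $k=\lceil\theta^2\La\rceil$ and $L_1=\theta L$. If $k\ge L_1$, take $q(t)=2e^{-w(k)}\cos kt$. Then (a) and (b) are clear, and (c) holds because $w(k)\ge\theta^{\gamma_0}D$ and $\ln k=o(w(k))$. This settles Type III, and Type I when $k\ge L_1$.

\smallskip\noindent
\underline{\bf Type I, with $k<L_1$.} Now $a>0$ and $\theta\La<L$. By translation, we may assume that the longest gap is $(-a,a)$. We construct an entire function of exponential type at most $a$ whose modulus reaches $e^{-w}$ at $k$ and is much smaller than $e^{-w}$ on $[\theta k,L_1]$.

{\it Step 1: the available type.} Let $\tau=T_{L_1}(k)$. Put $\psi(v)=w'(v)$ for $v<L$ and $\psi(v)=0$ for $v\ge L$. This function is nonincreasing, and $w'(ku)\le\psi(\theta\La u)$ whenever $ku<L_1$. Therefore
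\begin{align}
a-\tau&\ge\frac2\pi\int_1^\infty\frac{\psi(\La u)-\psi(\theta\La u)}{\sqrt{u^2-1}}\,du
\ge\frac2\pi\int_1^\infty\frac{\psi(\La u)-\psi(\theta\La u)}{u}\,du\nonumber\\
&=\frac2\pi\int_\La^{\theta\La}\frac{w'(v)}v\,dv\ge c\,\frac{w(\La)}\La,\label{slack}
\end{align}
where the last step uses \fr{grow}.

{\it Step 2: a potential.} Let $\varpi=-dT_{L_1}$, a positive measure on $(0,L_1]$. Recall that
$$
\int_\xi^v\frac{B\,dB}{\sqrt{(B^2-\xi^2)(v^2-B^2)}}=\frac\pi2,\qquad0<\xi<v.
$$
Integration by parts and Fubini's theorem then give, for $0<\xi\le L_1$,
\be\label{abel}
\int_\xi^{L_1}\sqrt{B^2-\xi^2}\,d\varpi(B)=\int_\xi^{L_1}\frac{B\,T_{L_1}(B)}{\sqrt{B^2-\xi^2}}\,dB=w(L_1)-w(\xi).
\ee
Here and below, square roots have nonnegative real part. Define
$$
U(z)=\int_k^{L_1}\re\sqrt{B^2-z^2}\,d\varpi(B),\qquad w_1(\xi)=\min\{w(|\xi|),w(L_1)\}.
$$
By \fr{abel} and continuity,
\be\label{Ureal}
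U(k)=w(L_1)-w(k),\qquad U(\xi)\le w(L_1)-w_1(\xi)\quad\mbox{for all }\xi\in\RR.
\ee
The function $U(z)-\tau\,\im z$ is bounded and harmonic in the upper half-plane, so it is the Poisson integral of its boundary values. By concavity,
$$
w_1(\xi+s)\ge w_1(\xi)-\min\{w(|s|),w(\xi)\}\ge w_1(\xi)-C\min\{1+|s|,1+\xi\},\qquad\xi\ge0.
$$
Integrating against $ds/(\pi(1+s^2))$, we obtain
\be\label{Ui}
U(\xi+\ii)\le w(L_1)-w_1(\xi)+C\ln\xi,\qquad\xi\ge2.
\ee

{\it Step 3: discretization.} Put $\mu(s)=\pi^{-1}\int_k^{L_1}\sqrt{(s^2-B^2)_+}\,d\varpi(B)$. This function is continuous, vanishes at $k$, increases strictly to infinity on $[k,\infty)$, and is at most $\tau s/\pi$. For $\re\zeta\ge0$ one has
$$
\int_0^\infty\ln\left|\frac{u^2+\zeta^2}{u^2+B^2}\right|du=\pi(\re\zeta-B).
$$
Taking $\zeta^2=B^2-z^2$, substituting $s^2=u^2+B^2$ and integrating in $B$ yields
\be\label{pot}
U(z)-U(0)=\int_k^\infty\phi_z(s)\,d\mu(s),\qquad\phi_z(s)=\ln|1-z^2/s^2|.
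\ee
Let $u_0=k$, define $u_j$ by $\mu(u_j)=j$ for $j\ge1$, and set $F_0(z)=\prod_{j\ge1}(1-z^2/u_j^2)$. Since $u_j\ge\pi j/\tau$, we have $|F_0(z)|\le\sinh(\tau|z|)/(\tau|z|)$. So $F_0$ is entire, of exponential type at most $\tau$.

Each interval $[u_{j-1},u_j]$ has $\mu$-mass one, and $\phi_k$ increases on $(k,\infty)$. Thus \fr{pot} gives $\ln F_0(k)\ge U(k)-U(0)$. Next let $z=\xi+\ii$ with $\xi\ge k$. The sum $\sum_j\phi_z(u_j)$ differs from the integral in \fr{pot} by at most the total variation of $\phi_z$ on $[k,\infty)$. The function $|1-z^2/s^2|^2$ is quadratic in $s^{-2}$, so $\phi_z$ has at most two monotone pieces. Moreover, $2\xi/|z|^2\le|1-z^2/s^2|\le1+|z|^2$. The variation is therefore at most $C\ln\xi$. Finally, $|F_0(\xi)|\le|F_0(\xi+\ii)|$ because the zeros are real. Combining these facts with \fr{Ureal} and \fr{Ui}, we get
\be\label{F0}
|F_0(\xi)|\le F_0(k)\,\xi^Ce^{w(k)-w_1(\xi)},\qquad\xi\ge k.
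\ee

{\it Step 4: the function $q$.} Let $P=\lceil\sqrt{w(\La)}\,\rceil$ and
$$
F(z)=e^{-w(k)}\frac{F_0(z)}{F_0(k)}\left(\frac{\sin(z/k)}{(z/k)\sin1}\right)^P .
$$
Since $P/k=o(w(\La)/\La)$, \fr{slack} shows that $F$ has exponential type at most $a$ for large $\La$. We have $|\sin s|\le s^{2/3}\sin1$ for $s\ge1$. Indeed, $s\cot s\le\cot1<2/3$ on $[1,\pi/2]$, which gives the inequality there and hence also for $s>\pi/2$. By \fr{F0},
\be\label{F}
F(k)=e^{-w(k)},\qquad|F(\xi)|\le\xi^C(k/\xi)^{P/3}e^{-w_1(\xi)},\quad\xi\ge k.
\ee
In particular, $F$ is real, even, bounded and integrable on $\RR$. By the Paley--Wiener theorem it is the Fourier transform of a continuous function supported in $[-a,a]$. So $\sum_mF(m)e^{\ii mt}$ vanishes on $E$. We take
$$
q(t)=\sum_{|m|\le L_1}F(m)e^{\ii mt}.
$$
Property (a) holds with $m=k$. For large $\La$, the inequality $|m|>\theta^4\La$ implies $|m|\ge\theta k$. By \fr{F}, the sum in (b) is then at most $C\theta^{-P/6}k^{K+C}$, and this tends to zero because $P/\ln k\to\infty$. On $E$ we have $q=-\sum_{|m|>L_1}F(m)e^{\ii mt}$, whence $|q|+|q'|\le Ck^Ce^{-w(L_1)}$ there. As $w(L_1)\ge\theta^{\gamma_0}D$ and $\ln k=O(\ln D)$, (c) follows.

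\smallskip\noindent
\underline{\bf Type II.} Write $\lambda=\lambda(E)$. Let $t_0$ attain the minimum in \fr{lam}, and put $z_0=t_0+\ii\kappa$. For $\eta>0$, let $H_\eta$ be the harmonic measure of $E$ in the wider periodic strip $|\im z|<\kappa+\eta$. On $\im z=\pm\kappa$ we have $H_\eta\le\eta/\kappa$. By the maximum principle, $0\le H_\eta-H\le\eta/\kappa$ for $|\im z|\le\kappa$. Extend $H(z)$ and $H_\eta(z+\ii\eta)$ by odd reflection in the line $\im z=\kappa$. They are harmonic in a fixed neighborhood of $z_0$, and the second converges uniformly to the first as $\eta\to0$. So the derivatives converge locally uniformly as well, and $H_\eta(z_0)=\eta(\lambda+o(1))$. Fix $\eta$ so small that
\be\label{eta}
H_\eta(z_0)+\eta^2\le\theta\eta\lambda,\qquad\theta(1-\eta^2)-\theta^3\eta\lambda>1 .
\ee

The Green function of the wider periodic strip, with pole at a real point $s$, is
$$
G(z,s)=-\tfrac12\ln|\Psi(z-s)|,\qquad\Psi(z)=\prod_{j\in\ZZ}\tanh^2\frac{\pi(z+2\pi j)}{4(\kappa+\eta)} .
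$$
The function $\Psi$ is analytic, $2\pi$-periodic and bounded by one in that strip, and it is real on $\RR$. Since $H_\eta$ is superharmonic, harmonic off $E$, and zero on the boundary, the Riesz decomposition gives $H_\eta=\int G(\cdot,s)\,d\mu(s)$ for a finite positive measure $\mu$ on $E$. Let $|\mu|$ be its mass.

By Dini's theorem, $\int\min\{G(\cdot,s),K\}\,d\mu(s)>1-\eta^2/2$ on $E$ for a large $K$. The truncated kernel is continuous, and so is $G(z_0,\cdot)$ on $E$. Approximating $\mu/|\mu|$ weakly by empirical measures, we therefore find points $v_1,\dots,v_{j_0}\in E$ such that $\tilde H=(|\mu|/j_0)\sum_jG(\cdot,v_j)$ satisfies
$$
\tilde H>1-\eta^2\ \mbox{ on }E,\qquad\tilde H(z_0)\le\theta\eta\lambda .
$$
By lower semicontinuity, the first inequality holds in a complex neighborhood of $E$. None of these choices depends on $D$. Now put $d=\lceil\theta D|\mu|/(2j_0)\rceil$ and
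$$
q(z)=e^{\theta^3\eta\La}\prod_{j\le j_0}\Psi(z-v_j)^d,\qquad\mbox{so that}\qquad\ln|q|=\theta^3\eta\La-\frac{2dj_0}{|\mu|}\,\tilde H .
$$
Here $\theta D\le2dj_0/|\mu|\le\theta D+C$, and $\La=\lambda D$.

Shifting the contour gives $|q_m|e^{\kappa|m|}\le e^{\eta(\theta^3\La-|m|)}$, which proves (b). Next,
$$
\sum_m|q_m|e^{\kappa|m|}\ge|q(z_0)|\ge c\,e^{(\theta^3-\theta^2)\eta\La}.
$$
Together with (b), this proves (a). In the neighborhood of $E$ we have $\ln|q|\le-\{\theta(1-\eta^2)-\theta^3\eta\lambda\}D$. So (c) follows from \fr{eta} and Cauchy's estimate. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:noise}.} For $u\in\RR^N$, let $\hat u(\zeta)=\sum_ju_je^{\ii j\zeta}$, so that $u^T\Sigma_lu=\int_{-\pi}^\pi|\hat u|^2\varphi_l$. If $u$ is the indicator of $k$ consecutive indices, then $|\hat u(\zeta)|\le\min(k,\pi/|\zeta|)$, and \fr{spec} gives
\be\label{ind}
\int|\hat u|^2\varphi_l\le Ck^{2-\alpha},\qquad\int|\hat u|^2/\varphi_l\le Ck^\alpha .
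\ee
The first bound is the first claim. For arbitrary $u$ and $v$, Parseval's identity and the Cauchy--Schwarz inequality give $(2\pi u^Tv)^2\le(v^T\Sigma_lv)\int|\hat u|^2/\varphi_l$. With $v=\Sigma_l^{-1}u$ this becomes $u^T\Sigma_l^{-1}u\le(2\pi)^{-2}\int|\hat u|^2/\varphi_l$. Write $u=\sum_{k\le N}(u_k-u_{k+1}){\bf 1}_{[1,k]}$, where $u_{N+1}=0$. The triangle inequality in $L^2(d\zeta/\varphi_l)$ and the second bound in \fr{ind} yield \fr{bv}. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:vis}.} Since $q$ is real, it suffices to consider $0\le m\le\La/\theta$. For these $m$, \fr{grow} gives $w(m)\le\theta^{-\gamma_0}w(\La)$.

\smallskip\noindent
\underline{\bf Type I.} Split the integral that defines $q_m$ into the parts over $E$ and over the gaps. The part over $E$ is at most $C_0e^{-D}\le C_0e^{-w(\La)}$, which is small enough. There are at most $r$ gaps, so it remains to treat one of them. After a translation it is $(-a',a')$ with $a'\le a$, and we must bound $F(m)$, where
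$$
F(z)=\frac1{2\pi}\int_{-a'}^{a'}q(t)e^{-\ii zt}dt,\qquad|F(z)|\le Ce^{a|\im z|}.
$$
Put $\ell=\ell_0/2$, $p=w(\La)/\La$ and $w_0(\xi)=\min\{w(|\xi|),D\}$. Note that $p\to0$ as $\La\to\infty$.

{\it Step 1: from integer to real frequencies.} We claim that
\be\label{real}
\ln|F(\xi)|\le-(1-p^2/\ell^2)\,w_0(\xi)+C\ln|\xi|,\qquad\xi\in\RR,\ |\xi|\ge\La.
\ee
By symmetry, let $\xi\ge\La$. Let $\chi$ be the convolution of the indicator of $[-a'-\ell,a'+\ell]$ with the centered normal density of variance $\varsigma=\ell^2/(2w(\xi))$. Then $1-\chi\le2e^{-w(\xi)}$ on $[-a',a']$, and the integral of $\chi$ over $|t|>a'+2\ell$ is at most $Ce^{-w(\xi)}$. The remaining points, $a'\le|t|\le a'+2\ell$, belong to $E$. The Fourier transform of $\chi$ at $u$ is at most $2\pi e^{-\varsigma u^2/2}$ in modulus. Since $q$ is bounded, comparing $2\pi F(\xi)$ with $\int_\RR\chi(t)q(t)e^{-\ii\xi t}dt$ gives
$$
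|F(\xi)|\le C\Big(e^{-D}+e^{-w(\xi)}+\sum_j|q_j|e^{-\varsigma(\xi-j)^2/2}\Big).
$$
As in \fr{trunc}, the terms with $|j|>2\xi$ contribute at most $Ce^{-w(\xi)}$. For the other terms, concavity and monotonicity give $w(|j|)\ge w(\xi)-|\xi-j|\,w(\xi)/\xi\ge w(\xi)-p|\xi-j|$. Hence
$$
w(|j|)+\frac\varsigma2(\xi-j)^2\ge w(\xi)-\frac{p^2}{2\varsigma}=\Big(1-\frac{p^2}{\ell^2}\Big)w(\xi).
$$
There are at most $4\xi+1$ such terms, so \fr{env} implies \fr{real} as soon as $p<\ell$.

{\it Step 2: harmonic majorization.} Let $\Omega$ be the plane slit along the real rays $|\xi|\ge\La$. The map $z\mapsto\sqrt{\La^2-z^2}$ is analytic from $\Omega$ to the right half-plane. Its real part vanishes on the slits and is at least $|\im z|$. So $\ln|F(z)|-a\,\re\sqrt{\La^2-z^2}$ is subharmonic and bounded above in $\Omega$. Let $\omega$ be the harmonic measure of $\Omega$ at the point $m$, and put
$$
y=\sqrt{\La^2-m^2},\qquad z_v=\sqrt{v^2-\La^2}\quad(v\ge\La).
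$$
The maximum principle gives $\ln|F(m)|\le ay+\int\ln|F|\,d\omega$. The same map shows that
$$
\omega\{|\xi|>v\}=\frac2\pi\arctan\frac y{z_v}.
$$
In particular, $\int\ln|\xi|\,d\omega\le\ln\La+C=o(w(\La))$. Since $a=\frac2\pi\int_\La^Lw'(v)z_v^{-1}dv$, we also have
$$
\int w_0\,d\omega=w(\La)+\frac2\pi\int_\La^Lw'(v)\arctan\frac y{z_v}\,dv\le w(\La)+ay .
$$
Thus $p^2\int w_0\,d\omega\le(p^2+\pi p)w(\La)=o(w(\La))$. Inserting \fr{real}, and then using $w'(v)\le w'(\La)$, we obtain
\begin{align}
\ln|F(m)|&\le-w(\La)+\frac2\pi\int_\La^Lw'(v)\Big(\frac y{z_v}-\arctan\frac y{z_v}\Big)dv+o(w(\La))\nonumber\\
&\le-w(\La)+w'(\La)\Phi(m)+o(w(\La)),\label{major}
\end{align}
where $\Phi(m)=\frac2\pi\int_\La^\infty\{y/z_v-\arctan(y/z_v)\}\,dv$.

{\it Step 3: evaluation of $\Phi$.} Regard $m$ as a real variable. Then $\Phi(\La)=0$. The substitution $u=z_v/v$ gives
$$
\Phi'(m)=-\frac{2my}\pi\int_\La^\infty\frac{dv}{z_v(v^2-m^2)}=-\frac{2my}\pi\int_0^1\frac{du}{y^2+m^2u^2}=-\frac2\pi\arcsin\frac m\La .
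$$
By concavity, $w(\La)-w(m)\ge w'(\La)(\La-m)$. So \fr{major} becomes
$$
\ln|F(m)|+w(m)\le-\frac2\pi\,\La w'(\La)\int_{m/\La}^1\arccos u\,du+o(w(\La)).
$$
Since $m/\La\le1/\theta$ and $\La w'(\La)\ge\gamma_0w(\La)$, the right side is at most $-cw(\La)$ for large $\La$.

\smallskip\noindent
\underline{\bf Type II.} By \fr{env}, $|q^*|\le CL^{\nu+1}$ for $|\im z|\le\kappa$. By \fr{trunc}, $|q^*|\le Ce^{-D}$ on $E$. The maximum principle gives $|q^*|\le CL^{\nu+1}e^{-DH}$ in the strip. By reflection, $H$ is smooth up to the boundary lines. So $H\ge\eta\lambda(E)-C\eta^2$ on the lines $|\im z|=\kappa-\eta$, for small $\eta$. Computing $q_m=q_m^*$ on the lower of these lines gives
$$
|q_m|e^{\kappa m}\le CL^{\nu+1}\exp\{-\eta(\La-m)+C\eta^2D\}.
$$
Here $L$, $D$ and $\La$ are proportional, and $\La-m\ge(1-1/\theta)\La$. A small fixed $\eta$ proves the claim.

\smallskip\noindent
\underline{\bf Type III.} By \fr{trunc} and the Remez inequality in \fr{poly}, $|q_m|\le\max_\TT|q^*|\le Ce^{CL-D}$. The claim follows because $L=o(D)$, $w(\La)=D$ and $w(m)\le D/\theta$. $\Box$

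\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.} Fix $J$ and write $S=S_J$. Let $\bar f_J$ be the function on $\TT$ whose $m$th coefficient is the mean of $g_m(x_l)f_m(x_l)/g_m(x_J)$ over $x_l\in J$. Then $\bar Y_J=S\bar f_J+e_J$, where $e_J$ is the vector of averaged errors.

Each arc $I$ corresponds to at most two runs of consecutive indices, and there are at most $2\pi/\rho$ arcs. Lemma \ref{lem:noise} and the independence of the profiles give
\be\label{eJ}
\EE|e_J|^2\le\frac C{\rho M_*N_*^\alpha}\le C\rho\,\delta^2 .
\ee
Let $\vartheta=\min(s_2-\frac12,\frac12)$. By \fr{ball} and the Cauchy--Schwarz inequality, $\|f(\cdot,x)\|\le C$ and $\|f(\cdot,x)-f(\cdot,x')\|\le C|x-x'|^\vartheta$. By \fr{blur}, $|g_m(x_l)/g_m(x_J)-1|\le C\rho$ for $x_l\in J$. Therefore
\be\label{xb}
\|\bar f_J-f(\cdot,x)\|\le C\rho^\vartheta,\qquad x\in J.
\ee

Put $Q_J=\delta^2(S^*S+\delta^2)^{-1}$ and $V_J=(S^*S+\delta^2)^{-1}S^*$. By the spectral theorem, $Q_J$ is self-adjoint, $0\le Q_J\le1$, $\|SQ_J\|\le\delta/2$ and $\|V_J\|\le1/(2\delta)$. For $x\in J$,
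$$
\widehat f(\cdot,x)-f(\cdot,x)=-Q_Jf(\cdot,x)+(1-Q_J)\{\bar f_J-f(\cdot,x)\}+V_Je_J .
$$
Let $\Pi_B$ be the projection on the frequencies $|m|\le B$. Self-adjointness gives $\|Q_J\Pi_B\|=\|\Pi_BQ_J\|$. Hence \fr{eJ}, \fr{xb} and Minkowski's inequality yield, for every $B$,
\be\label{dec}
\big(\EE\|\widehat f-f\|^2\big)^{1/2}\le\|f-\Pi_Bf\|+A\max_J\|\Pi_BQ_J\|+C\rho^\vartheta .
\ee

To bound the middle term, let $v=Q_Ju$ with $\|u\|\le1$, and let $q=g(\cdot,x_J)*v$. Since $\|v\|\le1$, $q$ satisfies \fr{env}. Since $|Sv|\le\delta$ and $q$ is real and continuous,
\be\label{net}
\mbox{every arc $I$ contains a point at which }|q|\le\delta .
\ee
Up to here, the type of $w$ has served only to ensure that $\sum_m\sup_x|g_m(x)|^2<\infty$.

Put $D=\ln(1/\delta)$ and $\La=\La(D)$. By \fr{rho}, $D\sim\frac12\ln n_*$. So \fr{stab} gives $\La\sim\La_*$ and $L\le C(\ln n)^{1/\gamma_0}$, and hence $\rho L^K\to0$ for every $K$. Let $\Gamma\subset E$ be a closed arc of length $\ell_0$. By \fr{net} and \fr{trunc}, each point of $\Gamma$ is within $4\rho$ of a point of $\Gamma$ at which $|q^*|\le C\delta$. Videnskii's inequality in \fr{poly} gives
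$$
\max_\Gamma|q^*|\le C\delta+C\rho L^2\max_\Gamma|q^*| .
$$
Such arcs cover $E$, so $\sup_E|q|\le Ce^{-D}$ for large $n$.

Apply Lemma \ref{lem:vis} with $\sqrt\theta$ in place of $\theta$. With \fr{blur}, it gives $|v_m|\le C\La^\nu e^{-cw(\La)}$ for $|m|\le\La_*/\theta$. Thus, for $B=\La_*/\theta$,
$$
\max_J\|\Pi_BQ_J\|\le C\La^{\nu+1/2}e^{-cw(\La)}=o(\La_*^{-K}).
$$
Now \fr{dec} is \fr{oracle}. The first term in \fr{oracle} is at most $A(\La_*/\theta)^{-s_1}$, and letting $\theta\downarrow1$ gives the last statement. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:cons}.} We use two classical facts about a nondecreasing function $w\ge0$ (see Levinson~(1940) and Koosis~(1988), Chapters IV and VII). If $\sum w(m)/m^2=\infty$, then a continuous function on $\TT$ which satisfies $|q_m|\le Ce^{-w(|m|)}$ and vanishes on an arc is identically zero. If the series converges, then every arc supports a nonzero continuous function with $|q_m|\le e^{-w(|m|)}$.

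Suppose that the series converges. Apply the second fact to $w(u)+\sqrt u$ and to an arc inside a gap. Taking the real or the imaginary part, we may assume that $q$ is real. The function with coefficients $q_m/g_m(x)$ has finite norm $\|\cdot\|_\WW$, by \fr{blur} and \fr{xs}. So a nonzero multiple $f$ of it lies in $\WW(A)$. The data have the same law under $f$ and $-f$, and therefore $R_{MN}\ge\|f\|^2$.

Suppose that the series diverges. By \fr{dec}, it suffices to show that $\max_J\|\Pi_BQ_J\|\to0$ for each fixed $B$. If this fails, then along a subsequence there are functions $q=g(\cdot,x_J)*v$ which satisfy \fr{env} and \fr{net}, with $\|v\|\le1$ and $\|\Pi_Bv\|\ge c$. Since $\sum_m\sup_x|g_m(x)|^2<\infty$, they are uniformly bounded and equicontinuous. A uniform limit point satisfies \fr{env}, vanishes on $E$ because $\rho,\delta\to0$, and is nonzero by the lower bound in \fr{blur}. Its convolution with a sufficiently narrow smooth probability density is still nonzero, still vanishes on an arc, and has coefficients $O(e^{-w(|m|)})$. This contradicts the first fact. $\Box$

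\medskip\noindent
{\bf Proof of Corollary \ref{cor:gap}.} Part (i) and the first claim of (ii) are cases of Theorem \ref{th:exact}. Part (iv) is a case of Theorem \ref{th:cons}.

The construction for Type I in Lemma \ref{lem:inv} does not use the condition $w'\to0$. It therefore applies to $w(u)=\kappa u$, for which the root of $T_L(\La)=a$ is $L/\cosh(\pi a/(2\kappa))$. So Theorem \ref{th:lower} also holds with this value in place of $\La_n$. Comparison with the first claim of (ii) gives the second.

In (iii), $\La=\La_n\to\infty$ and $w'(v)=\kappa/\ln v+O(1/\ln^2v)$. Since $\int_\La^\infty\{(v^2-\La^2)^{-1/2}-v^{-1}\}\,dv=\ln2$,
$$
a=\frac2\pi\int_\La^L\frac{w'(v)}v\,dv+O(w'(\La))=\frac{2\kappa}\pi\ln\frac{\ln L}{\ln\La}+O\Big(\frac1{\ln\La}\Big).
$$
Hence $\ln\La=e^{-\pi a/(2\kappa)}\ln L+O(1)$. As $L\asymp\ln n\,\ln\ln n$, Theorem \ref{th:exact} gives (iii). $\Box$

\medskip\noindent
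{\bf Proof of Corollary \ref{cor:exp}.} Take $\rho=e^{-\sqrt{\ln n}}$, fix $\theta>1$, and put $a_N=(\ln N)^{-1/b}$ and $E_a=\TT\setminus(-a,a)$. The arc $|t|<a_N/\theta$ has $h_1$-mass $N^{-\theta^b+o(1)}$, so it contains no design point for large $N$. Thus Theorem \ref{th:lower} applies with $E=\TT$ and with $E=E_{a_N/\theta}$. On $E_{\theta a_N}$ we have $h_1\ge N^{-\theta^{-b}-o(1)}$. So Theorem \ref{th:upper} applies with this set and the default $n_*$, for which $\ln n_*\asymp\ln n$. In all these cases $L\asymp(\ln n)^{1/\gamma}$, and the computations below show that the resolution limit diverges. By \fr{T},
\be\label{Tg}
T_L(B)=\frac{2\kappa\gamma}\pi B^{\gamma-1}\int_1^{L/B}\frac{u^{\gamma-1}du}{\sqrt{u^2-1}},\qquad\mbox{so}\quad T_L(B)\sim c_\gamma B^{\gamma-1}\ \mbox{ if }L/B\to\infty .
\ee

\noindent\underline{Case 1: $b>\gamma/(1-\gamma)$.} If $a\asymp a_N$, then $(c_\gamma/a)^{1/(1-\gamma)}=o(L)$. By \fr{Tg}, $\La\sim(c_\gamma/a)^{1/(1-\gamma)}$. Use $a=a_N/\theta$ in the lower bound and $a=\theta a_N$ in the upper bound, and let $\theta\downarrow1$.

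\noindent\underline{Case 2: $b=\gamma/(1-\gamma)$.} Here $\theta a_N\asymp L^{\gamma-1}$, so \fr{Tg} gives $\La_*\asymp L$. The lower bound with $E=\TT$ has the same order.

\noindent\underline{Case 3: $b<\gamma/(1-\gamma)$.} Choose $b'$ with $b<b'<\gamma/(1-\gamma)$, and let $a=(\ln N)^{-1/b'}$. On $E_a$ we have $h_1\ge N^{-o(1)}$, so Theorem \ref{th:upper} applies with $n_*=n^{1-o(1)}$. Since $a=o(L^{\gamma-1})$, while $T_L(L/\theta)\asymp L^{\gamma-1}$ for every fixed $\theta>1$, we get $\La_*\sim(\ln n/(2\kappa))^{1/\gamma}$. This matches the lower bound with $E=\TT$. $\Box$

\end{document}
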